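# Outcome Supervision Curates Its Own Data: Almost Any Prompts Match the Best Prompts for Supervised Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised fine-tuning (SFT) of reasoning models depends on carefully chosen hard examples, while learning from final answers appears to depend mainly on the amount of data. We prove a sharp form of this asymmetry for a linear-attention transformer that predicts regression weights in context, with isotropic test inputs in dimension $d$ and long contexts. $(i)$ As the number $k$ of reasoning steps grows, gradient flow on the outcome loss with *almost any* $B$ prompts reaches a test error no larger than that of SFT on the *best possible* $B$ prompts. $(ii)$ A pretraining deficit of fixed rank is reduced by any constant factor using $O(1)$ random prompts and $k=O(d)$, whereas SFT needs $\Omega(d)$ random prompts. This also holds with finite contexts and discrete gradient steps. $(iii)$ For a two-level pretraining spectrum and random orthonormal tasks, the fraction of error that remains is $\Theta(1/(1+kB/d))$ over a wide range of $B$. The proofs control the nonconvex training trajectory through an approximate conservation law and an energy identity.

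## 1 Introduction

A pretrained language model is usually turned into a reasoning model in one of two ways. SFT trains it to reproduce worked solutions. Reinforcement learning (RL) lets it generate its own reasoning and scores only the answer. The two methods make different demands on data. Successful SFT sets are selected by hand for difficulty (Muennighoff et al., 2025). RL is typically run on large pools of problems (Guo et al., 2025), yet it can also generalize from a single problem (Wang et al., 2025).

Javanmard, Mirzasoleiman and Mirrokni (2026), henceforth JMM, introduced a model in which the two can be compared. A transformer is pretrained for in-context linear regression and then post-trained by SFT or by **outcome supervision** (OS), their proxy for RL. They solve the SFT problem and conclude that it needs hard examples. For OS they estimate gradients and curvature, and argue that it needs much data and struggles on novel tasks. They do not determine which model OS learns, and they ask when it can match SFT.

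We study three questions in their model:

*(i)* Does OS need hard examples, and when does it match SFT on optimally selected data?

*(ii)* Does OS damage what was learned in pretraining?

*(iii)* How many prompts and reasoning steps does OS need?

We find that a long chain of thought does the work of data selection. The best that SFT can do with $B$ prompts is to remove the $B$ largest components of the pretrained error. OS does at least as well on every dataset outside a set of measure zero, in the limit of long chains (Theorem 5.1). If it is stopped at an exponentially small training loss, no task gets worse in this limit. At finite length, our bound depends on data quality only through its product with $k$ (Theorems 6.1 and 6.2), and this trade-off is sharp (Theorem 6.3).

## 2 Related Work

**Chain of thought in linear attention.** Huang et al. (2025) introduced the weight prediction task and analyzed teacher-forced training. Takanami and Pehlevan (2026) study the iteration of a model trained on single steps. Gatmiry et al. (2024) and Cai and Cao (2026) prove convergence without teacher forcing, but for population losses, where data selection does not arise. Closest to us, Xue et al. (2026) show that population minimizers of an outcome loss transfer better to new covariances as $k$ grows. We consider finitely many prompts, so that the loss has many minimizers, and bound the error of the one that training selects.

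**Post-training.** Ran-Milo et al. (2026) show that outcome rewards need easy examples on a graph task, and Hou et al. (2026) relate the gap between SFT and RL to the coverage of SFT data. Hanneke et al. (2026) compare the worst-case sample complexities of the two kinds of supervision. Shenfeld et al. (2025) observed that RL forgets less, and Balasubramanian and Kasiviswanathan (2026) analyze this effect for KL objectives. To our knowledge, no earlier result shows that uncurated outcome supervision matches optimally curated SFT.

**Implicit bias.** Razin et al. (2024) show that policy gradient in linear control can extrapolate to unseen initial states, perfectly in a constructed system and partly in random ones. The idea that a model's own trajectories supply unseen directions appears there. Our mechanism also resembles power iteration in randomized low-rank approximation (Halko et al., 2011) and greedy low-rank learning (Li et al., 2021). Our conservation law is a weight-tied analogue of balancedness (Arora et al., 2018), which Wendin and Altafini (2025) describe as conservation of non-normality. The energy argument is in the spirit of Sandier and Serfaty (2004).

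## 3 Problem Setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\sigma_j(\cdot)$ for singular values in decreasing order, padded with zeros. The letters $C,c$ denote positive absolute constants.

**Linear self-attention.** Prompt $\tau\in[B]$ consists of $n$ pairs $(x,\langle w_\tau,x\rangle)$ whose inputs have empirical covariance $S_\tau$. As in JMM's analysis of OS, the key–query block is fixed at the identity and an unconstrained value block $V\in\mathbb R^{d\times d}$ is trained. The chain of thought is
$$\hat w_0=0,\qquad \hat w_{i+1}=\hat w_i+VS_\tau(\hat w_i-w_\tau).$$

**Supervised fine-tuning and outcome supervision.** Let $\Omega=[w_1,\dots,w_B]$ and $\Phi=[S_1w_1,\dots,S_Bw_B]$. SFT is teacher-forced on the targets $(1-(1-\eta)^i)w_\tau$, while OS penalizes only $\hat w_k-w_\tau$. JMM show that the losses are
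$$\mathcal L^{\rm SFT}\propto\|V\Phi+\eta\Omega\|_F^2,\qquad \mathcal L^{\rm OS}=\frac1{2B}\sum_{\tau=1}^B\|(I+VS_\tau)^kw_\tau\|^2 .$$

**Pretraining and testing.** Post-training starts at $V_0=-\Gamma_0^{-1}$, where the positive definite matrix $\Gamma_0$ is the pretraining covariance plus a finite-context correction. We allow any $\Gamma_0\neq I$ and assume that test inputs are $\mathsf N(0,I)$. Define the error operator $M=I+V$. With a long test context, the one-step error on a task $w$ is $\|Mw\|^2$. Its average over $w\sim\mathsf N(0,I)$ is
$$\mathrm{Err}(M)=\|M\|_F^2,$$
the leading term of the test error in JMM's Proposition 5.1. The initial operator $M_0=I-\Gamma_0^{-1}$ is symmetric. We put
$$\sigma_j=\sigma_j(M_0),\qquad \mathrm{Err}_0=\mathrm{Err}(M_0),\qquad \mathrm{OPT}(r)=\sum_{j>r}\sigma_j^2 .$$
Eigenvectors with large $\sigma_j$ are the hard tasks. When $\sigma_j>1$, the pretrained chain of thought diverges on them.

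## 4 Analysis of the SFT loss

We first record the benchmark, which is a form of the Eckart–Young theorem.

**Proposition 4.1.** *Let $M$ be any iterate or limit of gradient descent on $\mathcal L^{\rm SFT}$ from $V_0$.*

*(i) For every choice of $B$ prompts, and all $k$ and $\eta$, we have $\sigma_j(M)\ge\sigma_{j+B}$ for all $j$. Hence $\mathrm{Err}(M)\ge\mathrm{OPT}(B)$. For $B\le d$, the limit attains this bound when $S_\tau=I$, $\eta=1$ and the $w_\tau$ are the $B$ hardest eigenvectors.*

*(ii) If the prompts have a rotation-invariant law, then $\mathbb E\,\mathrm{Err}(M)\ge(1-B/d)\,\mathrm{Err}_0$.*

Thus curation is essential for SFT. A deficit of rank one is repaired by one well-chosen prompt, while $o(d)$ random prompts achieve almost nothing.

## 5 Analysis of the OS loss

Except in Theorem 6.2, we train OS with $S_\tau=I$. This is the long-context limit for inputs from the test distribution, and it is exact for whitened contexts. The loss becomes $\frac1{2B}\|M^k\Omega\|_F^2$.

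The loss is homogeneous, so gradient flow satisfies $\frac{d}{dt}\|M\|_F^2=-4k\mathcal L^{\rm OS}$, and the test error never increases. Bounded gradient trajectories of analytic functions converge to critical points (Łojasiewicz, 1984). The flow therefore has a limit $M_k^{\rm OS}$, which has zero loss by homogeneity.

Let $P$ be the orthogonal projection onto the range of $\Omega$. For $k=1$ the limit is $M_0(I-P)$, which is also the SFT solution for $\eta=1$. Longer chains use the same labels but select a very different minimizer.

For $s>0$, let $E_s$ project onto the eigenvectors of $M_0$ whose eigenvalues exceed $s$ in modulus. We call $\Omega$ *generic* if
$$\operatorname{rank}(E_s\Omega)=\min(B,\operatorname{rank}E_s)\quad\text{for all }s>0 .$$
This excludes only a set of Lebesgue measure zero.

**Theorem 5.1.** *Fix $M_0$ and a generic $\Omega\in\mathbb R^{d\times B}$. Then*
$$\limsup_{k\to\infty}\ \mathrm{Err}(M_k^{\rm OS})\le\mathrm{OPT}(B).$$
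*Moreover, fix $0<\delta<\sigma_1$ and stop the flow when first $\|M^k\Omega\|_F\le\delta^k\|\Omega\|$. Every limit point $M_*$ of the stopped models as $k\to\infty$ satisfies*
$$\sigma_j(M_*)\le\max(\delta,\sigma_{j+B})\ \text{ for all }j,\qquad \|M_*w\|\le\|M_0w\|\ \text{ for all }w\in\mathbb R^d .$$

The theorem needs no spectral gap and no stability of the pretrained model. The prompts may be arbitrarily close to tasks that the model already solves.

**The mechanism.** Call $\ell=(\|M^k\Omega\|_F/\|\Omega\|)^{1/k}$ the *level* of the model. Training lowers it from about $\sigma_1$ to zero. The proof shows that, up to a vanishing error, only directions whose singular value equals the current level move. A direction can stay behind, above the level, only if it is orthogonal to every prompt. Once the level has reached $q$ directions, at most $(q-B)_+$ of them can stay behind, and the others are carried down.

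> **Insight 1:** *With long chains of thought, OS on almost any dataset is at least as good as SFT on the best dataset of the same size.*

**Interference.** The last inequality of the theorem fails for SFT. With $S_\tau=I$ and $\eta=1$, a task with $M_0w=0$ acquires the error $\|M_0Pw\|^2$, which is generically positive when $B<d$.

> **Insight 2:** *Long-chain OS repairs the hardest directions without raising the error on any task.*

## 6 Data Scaling in OS

### 6.1 Finite Reasoning Length

Let $U_r\in\mathbb R^{d\times r}$ hold the $r$ hardest orthonormal eigenvectors of $M_0$. We measure data quality by
$$\alpha_r=\sigma_r(U_r^\top\Omega)^2/\|\Omega\|^2\in[0,1].$$

**Theorem 6.1.** *If $\alpha_r>0$, then for every $k\ge1$,*
$$\mathrm{Err}(M_k^{\rm OS})\le 2\,\mathrm{OPT}(r)+Cr\sigma_{r+1}^2+\frac{Cr^5}{k\alpha_r}\,\mathrm{Err}_0 .\tag{6.1}$$
*If the $w_\tau$ are i.i.d. $\mathsf N(0,I)$ and $4r\le B\le d$, then $\alpha_r\ge B/(81d)$ with probability at least $1-2e^{-B/32}$.*

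The first two terms sum to at most $C\,\mathrm{OPT}(\lfloor r/2\rfloor)$. They vanish when $M_0$ has rank $r$, which is the case of a low-rank shift from pretraining. Then $O(r)$ random prompts and $k=O(r^4d/\varepsilon)$ reduce the error to $\varepsilon\,\mathrm{Err}_0$ with probability $0.99$. SFT needs $(1-\varepsilon)d$ random prompts to reach this error in expectation.

The bound survives sampling noise in the contexts and discrete updates.

**Theorem 6.2.** *Fix $M_0$ and $\Omega$ with $\alpha_r>0$, and let $0<\varrho<1$. Let each prompt have $n$ i.i.d. $\mathsf N(0,I)$ inputs, where*
$$n\ge C(1+1/\mathrm{Err}_0)\,B^2k^{28r}\,(d+\log(B/\varrho)).$$
*Run $V\leftarrow V-\frac{h\,\mathrm{Err}_0}{2k}\nabla\log\mathcal L^{\rm OS}(V)$ from $V_0$, with $0<h\le k^{-19r}/B$. With probability at least $1-\varrho$, some iterate of index at most $1/h$ satisfies the bound (6.1).*

We have not optimized the exponents. For fixed $r$ they give polynomial resources, however unstable the pretrained model is. The exponentially small step sizes that JMM derive for novel tasks are thus avoided by descending on the logarithm of the loss.

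### 6.2 Matching Lower Bounds

We now take a two-level pretraining spectrum, as JMM do: $\Gamma_0=\operatorname{diag}(\rho1_m,1_{d-m})$ with $0<\rho<1$. Then $M_0=-\lambda U_mU_m^\top$, where $\lambda=1/\rho-1$. The symbol $\asymp$ means equality up to absolute constants.

**Theorem 6.3.** *The following hold for every $k\ge1$.*

*(i) For every $\Omega$, $\mathrm{Err}(M_k^{\rm OS})\ge\lambda^2(m-B)_+$. For generic $\Omega$, this value is the limit as $k\to\infty$.*

*(ii) Let $\Omega$ have orthonormal columns, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $U_m^\top PU_m$. If all $\mu_i\le c$, then*
$$\mathrm{Err}(M_k^{\rm OS})\asymp\lambda^2\sum_{i=1}^m\frac1{1+k\mu_i}.$$

*(iii) If $\Omega$ is a uniformly random orthonormal frame and $4m\le B\le cd$, then with probability at least $1-4e^{-B/32}$,*
$$\mathrm{Err}(M_k^{\rm OS})\asymp\frac{\mathrm{Err}_0}{1+kB/d}.$$

> **Insight 3:** *In the two-level model, OS needs one prompt for each missing direction. Beyond that, longer reasoning compensates for fewer or easier prompts, and the relevant resource is the total number $kB$ of reasoning steps.*

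## 7 Conclusion

In this model, SFT corrects the directions it is shown, while OS with long chains finds the directions in which the model is worst. This explains why selection matters for the first and scale for the second.

Our results assume isotropic test inputs and a fixed key–query block, and they compare against JMM's SFT objective. Theorem 5.1 comes without a rate, and Theorem 6.2 needs very long contexts. In particular, we do not rule out the sensitivity to short contexts that JMM describe.

## A Proof of theorems and technical lemmas

We use two standard facts.

* **Matrix functions** (Bhatia, 1997). For symmetric $A,A'$ we have $\|f(A)-f(A')\|_F\le L\|A-A'\|_F$ if $f$ is $L$-Lipschitz on the union of their spectra. For $f\in C^1$, the derivative of $A\mapsto f(A)$ multiplies entries, in an eigenbasis of $A$, by the divided differences of $f$.
* **Gaussian matrices** (Davidson and Szarek, 2001). For $q\le p$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+t$ of $\sqrt p$. Each of the two bounds fails with probability at most $e^{-t^2/2}$.

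### A.1 Proof of Proposition 4.1

The gradient of $\mathcal L^{\rm SFT}$ has the right factor $\Phi^\top$. Hence $M(I-P_\Phi)=M_0(I-P_\Phi)$, where $P_\Phi$ projects onto the range of $\Phi$. So $M-M_0$ has rank at most $B$, and Weyl's inequality gives the bound in (i). When $S_\tau=I$ and $\eta=1$ the limit is $M_0(I-P)$, which gives equality for the stated prompts. For (ii), rotation invariance gives $\mathbb EP_\Phi\preceq(B/d)I$, and $\mathrm{Err}(M)\ge\|M_0(I-P_\Phi)\|_F^2$. ∎

### A.2 Technical lemmas

Multiplying $\Omega$ or $M_0$ by a nonzero scalar only rescales time and the trajectory. We therefore assume $\|\Omega\|=\|M_0\|_F=1$. At a matrix $M$ with $M^k\Omega\ne0$, define
$$y=M^k\Omega,\quad \ell=\|y\|_F^{1/k},\quad z=\frac{(M^k)^\top y}{\|y\|_F^2},\quad Y=\frac{yy^\top}{\|y\|_F^2},\quad N=MM^\top-M^\top M .$$
Note that $\ell\le\|M\|_F$ and $\|Y\|_F\le1$. Put $|M|=(M^\top M)^{1/2}$, $G=\nabla\log\ell$ and $g=\|G\|_F^2$. Differentiation gives
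$$H:=G^\top=\frac1k\sum_{j=0}^{k-1}M^{k-1-j}\,\frac{\Omega y^\top}{\|y\|_F^2}\,M^j .\tag{A.1}$$
If $X$ commutes with $M$, cyclicity of the trace gives
$$\langle G,MX\rangle=\langle y,Xy\rangle/\|y\|_F^2,\qquad\text{in particular}\quad\langle G,M\rangle=1.\tag{A.2}$$
The commutator of $M$ with (A.1) telescopes, so
$$[M^\top,G]=(z\Omega^\top-Y)/k.\tag{A.3}$$

After a change of time, the OS flow is $\dot M=-G$. It runs until $\ell\to0$ and satisfies
$$\|M\|_F^2=1-2t,\qquad \tfrac{d}{dt}\log\ell=-g,\qquad \dot N=(z\Omega^\top+\Omega z^\top-2Y)/k.\tag{A.4}$$
Thus $t\le1/2$. On the part of the path where $\ell\ge\delta$, we have
$$\int g\,dt\le\log(1/\delta),\qquad\int\|G\|_F\,dt\le\sqrt{\log(1/\delta)}.\tag{A.5}$$
The rows of $z$ lie in the row space of $\Omega$. So (A.3) gives, with $C_\Omega=\|\Omega^\dagger\|$,
$$\|z\|_F\le C_\Omega(2k\|G\|_F+1).\tag{A.6}$$

The matrix $z/k$ need not be small, so $\dot N$ need not be small. Nevertheless $M$ stays nearly normal.

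**Lemma A.1.** *Fix $M_0$, $\Omega$ and $\delta>0$. As $k\to\infty$, $\|N\|_F\to0$ uniformly on the part of the path where $\ell\ge\delta$.*

*Proof.* Write $P^\perp=I-P$. We first show that for any matrices $M$ and $Z$,
$$P^\perp NP^\perp=0\ \text{ and }\ Z^\top M^j\Omega=0\text{ for all }j\ge0\quad\Longrightarrow\quad\langle N\Omega,Z\rangle=0.\tag{A.7}$$
Let $\mathcal K$ be the span of the columns of all $M^j\Omega$, and let $R$ project onto $\mathcal K^\perp$. Since $R=P^\perp RP^\perp$, we have $\operatorname{tr}(RN)=0$. Since $\mathcal K$ is $M$-invariant, $RM=RMR$. Therefore
$$0=\operatorname{tr}(RN)=\|RM\|_F^2-\|MR\|_F^2=-\|(I-R)MR\|_F^2 .$$
So $\mathcal K$ is also $M^\top$-invariant, and it contains the columns of $N\Omega$. The columns of $Z$ are orthogonal to $\mathcal K$, which proves (A.7).

Let $\varepsilon_k$ be the supremum of $|\langle N\Omega,Z\rangle|$ over all $M,Z$ of Frobenius norm at most one such that $\|P^\perp NP^\perp\|_F\le1/k$ and $\|Z^\top M^j\Omega\|_F\le1/k$ for all $j$. By compactness and (A.7), $\varepsilon_k\to0$.

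Along the flow, $P^\perp\dot NP^\perp=-2P^\perp YP^\perp/k$ and $N(0)=0$. Hence $\|P^\perp NP^\perp\|_F\le1/k$. Also $z^\top M^j\Omega=y^\top M^jy/\|y\|_F^2$ has Frobenius norm at most one. So the pair formed by $M$ and $Z=z/(k+\|z\|_F)$ is admissible, and
$$\tfrac d{dt}\|N\|_F^2=\tfrac4k\langle N\Omega,z\rangle-\tfrac4k\langle N,Y\rangle\le4\varepsilon_k\big(1+\|z\|_F/k\big)+\tfrac8k .$$
By (A.5) and (A.6), the integral of the right side tends to zero. ∎

Say that $M$ has a *$\gamma$-gap at $\theta$* if it has no singular value in $((1-\gamma)\theta,(1+\gamma)\theta)$. Suppose $[x,x']$ contains at most $q$ singular values. Cutting it into $q+1$ equal pieces gives a $\gamma$-gap at some $\theta\in[x,x']$, for any $\gamma\le(x'-x)/(2(q+1)x')$.

**Lemma A.2.** *Suppose $M$ has a $\gamma$-gap at $\theta$, with $\gamma\le1/2$ and $\omega:=\|N\|_F/(\gamma^3\theta^2)\le1$. Let $Q$ and $Q'$ project onto the right and left singular vectors with singular values above $\theta$. Let $\Pi$ be the Riesz projection of $M$ for the eigenvalues of modulus above $\theta$, and let $M^{-j}\Pi$ refer to the inverse on its range. Then*

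*(a) $\|\Pi-Q\|\le3\omega$ and $\|\Pi-Q'\|\le3\omega$;*

*(b) $\|M^j(I-\Pi)\|\le3\theta^j/\gamma$ for $j\ge0$, and $\|M^{-j}\Pi\|\le3\theta^{-j}/\gamma$ for $j\ge1$;*

*(c) with $L=9/(\gamma^2\theta)$,*
$$\|(I-\Pi)H(I-\Pi)\|_F\le L(\theta/\ell)^k,\quad \|\Pi H\Pi\|_F\le L(\ell/\theta)^k\|z\|_F,\quad\|[\Pi,H]\|_F\le L\|[M,H]\|_F .$$

*Proof.* The matrices $M^\top M$ and $MM^\top$ have the same spectrum, with a gap of length at least $4\gamma\theta^2$ around $\theta^2$. Hence $\|Q-Q'\|\le\gamma^2\omega/4$.

Let $O=QQ'+(I-Q)(I-Q')=I+(2Q-I)(Q'-Q)$, so that $\|O-I\|\le\gamma^2\omega/4$. Since $Q'M=MQ$,
$$D:=OM=QMQ+(I-Q)M(I-Q).$$
The singular values of $D$ are at least $(1+\gamma/2)\theta$ on the range of $Q$, and at most $(1-\gamma)\theta$ on its kernel. For $|\zeta|=\theta$ this gives $\|(\zeta-D)^{-1}\|\le2/(\gamma\theta)$ and $\|D(\zeta-D)^{-1}\|\le5/(2\gamma)$.

As $M-D=(O^{-1}-I)D$, we get $\|(M-D)(\zeta-D)^{-1}\|\le\frac23\gamma\omega\le\frac13$. A Neumann series yields
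$$\|(\zeta-M)^{-1}-(\zeta-D)^{-1}\|\le2\omega/\theta,\qquad\|(\zeta-M)^{-1}\|\le3/(\gamma\theta).$$
Integrating the difference of resolvents over $|\zeta|=\theta$ gives (a). Integrating $\zeta^{\pm j}(\zeta-M)^{-1}$ gives (b).

The first bound in (c) follows from (A.1) and (b). The second follows from (b) and
$$\Pi H\Pi=\frac1k\sum_{j=0}^{k-1}(M^{-1-j}\Pi)\,yz^\top(M^{j-k}\Pi).$$
For the third, integrate $[(\zeta-M)^{-1},H]=(\zeta-M)^{-1}[M,H](\zeta-M)^{-1}$. ∎

### A.3 Proof of Theorem 5.1

Genericity gives $\ell(M_0)\to\sigma_1$. For large $k$, the flow therefore stops at a time $t_\delta$ with $\ell=\delta$. Fix $h\in(0,1/4)$. Below, $o(1)$ refers to $k\to\infty$ with $h$ fixed, and is uniform on $[0,t_\delta]$.

Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[1-2h,1+2h]$ and to $0$ outside $[1-3h,1+3h]$. Put $\Psi=\psi(|M|/\ell)$ and $T=M^\top M$.

**Step 1: The gradient acts at the current level.** We claim that
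$$|1-\langle G,M\Psi\rangle|\le o(1)\,(1+\|G\|_F).\tag{A.8}$$
At each time, choose $\gamma$-gaps with $\gamma=h/(4(d+1))$ at points $\theta_-\in[(1-2h)\ell,(1-h)\ell]$ and $\theta_+\in[(1+h)\ell,(1+2h)\ell]$. By Lemma A.1, Lemma A.2 applies at both points with $\omega=o(1)$. Denote the projections by $\Pi_\pm$, $Q_\pm$ and $Q_\pm'$.

Let $X=M(I-\Psi)$. Since $\psi=1$ on $[\theta_-/\ell,\theta_+/\ell]$, the singular value decomposition and Lemma A.2(a) give
$$X=(I-Q_-')X(I-Q_-)+Q_+'XQ_+=(I-\Pi_-)X(I-\Pi_-)+\Pi_+X\Pi_++o(1).$$
By Lemma A.2(c),
$$|\operatorname{tr}(HX)|\le O\big((1-h)^k+(1+h)^{-k}\|z\|_F\big)+o(1)\|G\|_F .$$
By (A.2), the left side equals $|1-\langle G,M\Psi\rangle|$. Now (A.6) proves (A.8).

**Step 2: An energy identity.** Let $R=G-gM\Psi$. We show that $R$ has a small integral. Define
$$\chi(x)=\int_0^xu\,\psi(u)\,du,\qquad J=\ell^2\operatorname{tr}\chi(|M|/\ell),\qquad\text{so that}\quad0\le J\le6dh\,\ell^2 .$$
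At fixed $\ell$, the gradient of $J$ in $M$ is $M\Psi$. At fixed $M$, its derivative in $\log\ell$ is $2J-\operatorname{tr}(T\Psi)$. Therefore
$$\dot J=-\langle G,M\Psi\rangle-2gJ+g\operatorname{tr}(T\Psi).$$
We have $g>0$ by (A.2). Since $\psi^2\le\psi$,
$$\frac{\|R\|_F^2}{g}\le1-2\langle G,M\Psi\rangle+g\operatorname{tr}(T\Psi)=1-\langle G,M\Psi\rangle+\dot J+2gJ .$$
Integrate over $[0,t_\delta]$, using (A.8), (A.5) and $\int2g\ell^2\,dt\le1$. The result is at most $12dh+o(1)$. By Cauchy–Schwarz and (A.5),
$$\int_0^{t_\delta}\|R\|_F\,dt\le\sqrt{(12dh+o(1))\log(1/\delta)}.\tag{A.9}$$

**Step 3: Monotonicity.** Since $\dot M=-gM\Psi-R$, we have $\dot T=-2gT\Psi-M^\top R-R^\top M$. Let $f$ be a nondecreasing $C^1$ function. As $T\Psi$ commutes with $T$,
$$\tfrac d{dt}f(T)=-2gf'(T)T\Psi+E,\qquad\|E\|_F\le2\max_{[0,1]}|f'|\cdot\|R\|_F .$$
The first term is negative semidefinite. Integrate, apply (A.9), and let $k\to\infty$ along a subsequence defining $M_*$. Since $M_*$ does not depend on $h$, we may then let $h\to0$. This gives
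$$f(M_*^\top M_*)\preceq f(M_0^2).\tag{A.10}$$
The choice $f(x)=x$ proves $\|M_*w\|\le\|M_0w\|$.

**Step 4: Counting dimensions.** Fix $s>\delta$ and take $f(x)=(x-s^2)_+^2$. Let $\mathcal F_s$ be the range of $f(M_*^\top M_*)$. It is spanned by the right singular vectors of $M_*$ with singular values above $s$. By (A.10), $\mathcal F_s\subseteq\operatorname{range}E_s$.

Choose $h$ with $(1+2h)\delta<s$. At time $t_\delta$ we have $f(T)=f(T)Q_+$. By Lemma A.2(a) and (b),
$$\|Q_+\Omega\|\le\|M^{-k}\Pi_+y\|+o(1)\le3\gamma^{-1}(1+h)^{-k}+o(1)=o(1).$$
Hence $\mathcal F_s\subseteq\operatorname{range}E_s\cap\ker\Omega^\top$. By genericity,
$$\dim\mathcal F_s\le(\operatorname{rank}E_s-B)_+ .$$
If also $s>\sigma_{j+B}$, then $\operatorname{rank}E_s\le j+B-1$. So $\dim\mathcal F_s\le j-1$ and $\sigma_j(M_*)\le s$. This proves the bound on singular values.

Finally, the error does not increase after $t_\delta$. Therefore
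$$\limsup_{k\to\infty}\mathrm{Err}(M_k^{\rm OS})\le\sum_{j=1}^d\max(\delta,\sigma_{j+B})^2 .$$
Letting $\delta\to0$ completes the proof. ∎

### A.4 Proof of Theorem 6.1

The claim about Gaussian prompts follows from the singular value bounds with $t=\sqrt B/4$. They give $\sigma_r(U_r^\top\Omega)\ge\sqrt B/4$ and $\|\Omega\|\le\frac94\sqrt d$.

For (6.1), return to the normalization of Section A.2. Let $K$ be a large absolute constant, on which the constants $C$ below do not depend. Set
$$\alpha=\alpha_r,\qquad\xi=\frac1{k\sqrt\alpha},\qquad\epsilon=\max\Big\{8\sigma_{r+1},\sqrt{\tfrac{Kr^4}{k\alpha}}\Big\},\qquad\text{so that}\quad\frac{r^4\xi}{\epsilon^2}\le\frac{\sqrt\alpha}K .$$
Since the error never increases, it suffices to find one point on the path with
$$\|M\|_F^2\le2\,\mathrm{OPT}(r)+18r\epsilon^2.\tag{A.11}$$
If $\epsilon\ge1$, then $M_0$ qualifies. So assume $\epsilon<1$, which gives $k\ge Kr^4/\alpha$. Note also that $\epsilon\ge k^{-1/2}$. If $\ell(M_0)\le\epsilon$, then $\sqrt\alpha\,\sigma_1^k\le\epsilon^k$, so $\sigma_1\le2\epsilon$ and $M_0$ again qualifies. We therefore assume $\ell(M_0)>\epsilon$.

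Let $\phi$ be a $C^1$, $(16/\epsilon)$-Lipschitz function equal to $0$ on $[0,\epsilon/8]$ and to $1$ on $[\epsilon/4,\infty)$. The range of $\phi(|M_0|)$ lies in that of $U_r$. Call $M$ *good* if
$$\|M\|_F\le1,\quad\ell\ge\epsilon,\quad\|N\|_F\le13\xi,\quad\|\phi(|M|)-\phi(|M_0|)\|_F\le\sqrt\alpha/4 .$$

**Lemma A.3.** *Every good $M$ satisfies:*

*(a) $\|[M^\top,G]\|_F\le4\xi$;*

*(b) $\|M\|\le4\ell$, and $\|M^j\|\le k^{2r}\ell^j$ for $0\le j\le k$;*

*(c) for some $\theta\ge\epsilon/4$, the projections $Q,Q'$ have rank at most $r$, and $\|G-Q'GQ\|_F\le Cr^4\xi g/\ell$.*

*Proof.* The matrix $\phi(|M|)$ is within $1/4$ of a matrix of rank at most $r$. So $M$ has at most $r$ singular values in $[\epsilon/4,\infty)$. It therefore has $\gamma$-gaps with $\gamma=1/(8r)$ at some $\theta\in[\ell/4,\ell/2]$ and some $\theta'\in[2\ell,4\ell]$. At both points,
$$\omega\le Cr^3\xi/\ell^2\le\sqrt\alpha/24 .$$
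Let $\Pi,Q,Q'$ refer to $\theta$. Then $\|\Pi\|\le9/8$ and $\operatorname{rank}\Pi\le\operatorname{rank}Q\le r$.

(a) Let $v$ be a unit vector in the range of $\Pi^\top$. Then $\|v-Qv\|\le\sqrt\alpha/8$ and $Qv=\phi(|M|)Qv$. So $v$ is within $3\sqrt\alpha/8$ of the range of $U_r$, and hence
$$\|\Omega^\top v\|\ge\sqrt\alpha\big(\sqrt{55/64}-3/8\big)\ge\sqrt\alpha/2 .$$
Applying this to the rows of $M^k\Pi$ gives $\|M^k\Pi\|_F\le2\|\Pi y\|_F/\sqrt\alpha\le\frac94\ell^k/\sqrt\alpha$. Also $\|M^k(I-\Pi)\|\le24r2^{-k}\ell^k$. Hence
$$\|M^k\|\le3\ell^k/\sqrt\alpha,\qquad\|z\|_F\le3/\sqrt\alpha .$$
Now (a) follows from (A.3).

(b) The spectral radius of $M$ is at most $(3/\sqrt\alpha)^{1/k}\ell<2\ell$. The Riesz projection at $\theta'$ is therefore zero. By Lemma A.2(a), so is the singular projection at $\theta'$, and $\|M\|\le4\ell$.

Put the restriction of $M$ to the range of $\Pi$ in Schur form. Its strictly triangular part has norm at most $8\ell$. In the expansion of a power, every term with $r$ such factors vanishes. For $j\le k$ we obtain
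$$\|M^j\|\le\Big(\frac98\cdot\frac3{\sqrt\alpha}\sum_{i<r}(8k)^i+24r\Big)\ell^j\le k^{2r}\ell^j .$$

(c) Since $\ell\ge k^{-1/2}$,
$$\|(I-\Pi)y\|_F\le\|M^{k-1}(I-\Pi)\|\le24r(\ell/2)^{k-1}\le\ell^k/2 .$$
So (A.2) gives $\langle G,M\Pi\rangle\ge1/2$. As $\|M\Pi\|_F\le\frac92\sqrt r\,\ell$, it follows that
$$1\le9\sqrt r\,\ell\,\|G\|_F.\tag{A.12}$$
We have $H-\Pi H\Pi=(I-\Pi)H(I-\Pi)+\Pi[\Pi,H]-[\Pi,H]\Pi$. By Lemma A.2(c) and part (a), this has Frobenius norm at most $Cr^2\xi/\ell$. By Lemma A.2(a),
$$\|\Pi H\Pi-QHQ'\|_F\le Cr^3\xi\|G\|_F/\ell^2 .$$
Apply (A.12) twice to the first bound and once to the second, and use $\ell\le1$. Transposing gives (c). ∎

The next lemma allows errors in the gradient, so that it also serves for Theorem 6.2.

**Lemma A.4.** *Let a piecewise $C^1$ path start at $M_0$ and satisfy $\|\dot M+G\|_F\le1/k$ for as long as it is good. Then it stays good until $\ell=\epsilon$. This happens by time $1$, and (A.11) holds at that point.*

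*Proof.* While the path is good, (A.2) gives $\frac d{dt}\|M\|_F^2\le-1$, so $t\le1$. It also gives $\|G\|_F\ge1$, so $\frac d{dt}\log\ell\le-g/2$ and $\int(g/\ell)\,dt\le2/\epsilon$. By Lemma A.3(a), $\|\dot N\|_F\le8\xi+4/k$. Hence $\|N\|_F\le12\xi$.

By Lemma A.3(c), $\|\dot M+Q'GQ\|_F\le e(t):=Cr^4\xi g/\ell+1/k$, and
$$\int e\,dt\le C\sqrt\alpha\,\epsilon/K .$$
Let $s_i$ be the singular values of $M$. In its singular bases, the derivative of $\phi(|M|)$ in a direction $X$ has entries
$$\frac{\phi(s_i)-\phi(s_j)}{s_i-s_j}\cdot\frac{s_iX_{ij}+s_jX_{ji}}{s_i+s_j},$$
with the usual interpretation when $s_i=s_j$. This derivative has norm at most $32\|X\|_F/\epsilon$, and it vanishes for $X=Q'GQ$. Hence
$$\|\phi(|M|)-\phi(|M_0|)\|_F\le C\sqrt\alpha/K\le\sqrt\alpha/8 .$$
The last two conditions for goodness thus hold with room to spare. So the path can cease to be good only by reaching $\ell=\epsilon$.

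Let $M_{(r)}$ be the rank-$r$ truncated singular value decomposition of $M$. Adding a multiple of $Q'GQ$ to $M_{(r)}$ keeps its rank at most $r$. The Frobenius distance from $M$ to the matrices of rank at most $r$ therefore grows at rate at most $e(t)$. So it stays below $\sqrt{\mathrm{OPT}(r)}+\epsilon$. When $\ell=\epsilon$, the top $r$ singular values are at most $4\epsilon$ by Lemma A.3(b). This gives (A.11). ∎

Applying Lemma A.4 to the exact flow proves Theorem 6.1. ∎

### A.5 Proof of Theorem 6.2

Keep the notation and assumptions of Section A.4. In the cases excluded there, the initial iterate suffices. Put $\Lambda=\sqrt{\mathrm{Err}_0}$, measured before normalization, and let $A=k^{2r}$ and $\beta=k^{-14r}/B$. By the Gaussian singular value bounds and a union bound, with probability at least $1-\varrho$,
$$\|S_\tau-I\|\le\frac{\beta}{2(1+1/\Lambda)}\quad\text{for all }\tau .$$

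Write an iterate as $M'=(I+V)/\Lambda$, and let
$$M_\tau=(I+VS_\tau)/\Lambda=M'+(M'-I/\Lambda)(S_\tau-I).$$
The update is $M'\leftarrow M'-h\hat G$, where
$$\hat G=\frac{\frac1k\sum_{\tau}\sum_{j<k}(M_\tau^j)^\top M_\tau^kw_\tau w_\tau^\top(M_\tau^{k-1-j})^\top S_\tau}{\sum_\tau\|M_\tau^kw_\tau\|^2}.$$

Suppose that $M'$ and $M$ are good and $\|M'-M\|_F\le\beta/2$. Let $\ell$ and $G$ refer to $M$. Then $\|M_\tau-M\|\le\beta$. Expanding the powers and using Lemma A.3(b), we get for $j\le k$ that
$$\|M_\tau^j-M^j\|\le A\ell^j\big((1+A\beta/\ell)^j-1\big)\le A\ell^j\nu,\qquad\nu:=2kA\beta/\ell .$$
Since $\|w_\tau\|\le1$, the numerator of $\hat G$ is within $CBA^3\nu\ell^{2k-1}$ of $\ell^{2k}G$. The denominator is within $3BA^2\nu\ell^{2k}\le\ell^{2k}/2$ of $\ell^{2k}$. By (A.1), $\|G\|_F\le A^2/\ell$. Using $\ell^{-2}\le k$, we conclude that
$$\|\hat G-G\|_F\le CBk^2A^5\beta\le Ck^{-2}\le1/k .$$

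Taking $M=M'$ shows that $\|\hat G\|_F\le k^{5r}/2$. A step from a good iterate therefore has length at most $\beta/2$. So the linear interpolation of the iterates, with time $h$ per step, satisfies the hypothesis of Lemma A.4. The last iterate before $\ell=\epsilon$ has index at most $1/h$, and it satisfies (A.11) up to an additional $3\beta\le\epsilon^2$. ∎

### A.6 Proof of Theorem 6.3

The gradient of the loss is a sum of products of $M$, $M^\top$ and one factor $\Omega\Omega^\top$. Any orthogonal decomposition that reduces both $M_0$ and $\Omega\Omega^\top$ is therefore preserved, and its blocks evolve independently.

(i) The block on $\operatorname{range}U_m\cap\ker\Omega^\top$ has dimension at least $(m-B)_+$ and never moves. The statement about the limit then follows from Theorem 5.1.

(ii) By the two-subspace theorem (Halmos, 1969), $\mathbb R^d$ splits into orthogonal blocks of dimension at most two that reduce $U_mU_m^\top$ and $P$. Blocks on which $M_0=0$ stay zero, and blocks with $\mu_i=0$ do not move. On each remaining block, $M_0=-\lambda uu^\top$ and $P=ww^\top$, where $u,w$ are unit vectors with $\langle u,w\rangle^2=\mu_i$. Theorem 6.1 with $r=1$, together with monotonicity of the error, bounds the final error of this block by $\lambda^2\min(1,C/(k\mu_i))$. Lemma A.5 below gives the matching lower bound.

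(iii) Realize $P$ as the projection onto the range of a Gaussian $d\times B$ matrix $W$. Each $\mu_i$ lies between $\sigma_m(U_m^\top W)^2/\|W\|^2$ and $\|U_m^\top W\|^2/\sigma_B(W)^2$. For $B\le d/16$, the singular value bounds with $t=\sqrt B/4$ give $B/(81d)\le\mu_i\le7B/d$. Now apply (ii). ∎

**Lemma A.5.** *Let $\Omega=e_1\in\mathbb R^2$ and $M_0=uu^\top$, where $u=(\sqrt\mu,\sqrt{1-\mu})$ and $\mu>0$ is below a small absolute constant. Then $\mathrm{Err}(M_k^{\rm OS})\ge c/(1+k\mu)$.*

*Proof.* For $k=1$ the error is $1-\mu$, so let $k\ge2$. Write $M=\begin{pmatrix}a&b\\p&f\end{pmatrix}$. The $(2,2)$ entry of (A.3) gives
$$pG_{21}-bG_{12}=Y_{22}/k,\qquad\text{and hence}\qquad\tfrac d{dt}(b^2-p^2)=2Y_{22}/k.\tag{A.13}$$

**Phase 1: all entries are positive.** Here $G\ge0$ entrywise. So (A.13) gives $b\ge p$ and $G_{21}\ge G_{12}$. Let $D=\det M$. Direct differentiation gives
$$\dot D=-\langle G,\operatorname{adj}M\rangle+(b-p)(G_{21}-G_{12}).$$
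By (A.1), $\langle G,\operatorname{adj}M\rangle=D\langle y,M^{k-2}e_1\rangle/\|y\|^2$, which is a nonnegative multiple of $D$. The second term equals $\frac12\frac d{dt}(b-p)^2$ and is nonnegative. Since $D(0)=0$, we get $0\le D\le(b-p)^2/2$.

Because $D\ge0$ and $b\ge p$, each vector $x=M^ie_1$ satisfies $fx_1\ge bx_2$, and each vector $x'=(M^\top)^jy$ satisfies $fx_1'\ge px_2'$. The matrix $G$ is a positive combination of products $x'x^\top$. Therefore $f(G_{12}+G_{21})\ge(b+p)G_{22}$, which says that $(b+p)/f$ is nonincreasing. Also $af=D+bp\le(b^2+p^2)/2$. Together these give
$$b+p\le\sqrt{6\mu}\,f,\qquad a\le3\mu f.\tag{A.14}$$

The vectors $v^{(j)}=M^je_1-a^je_1$ obey $v^{(0)}=0$ and $v^{(j+1)}=Mv^{(j)}+a^jp\,e_2$. Since $a+b\le f$, they stay in the cone $0\le v_1\le v_2$. Hence $\|y\|\le a^k+\sqrt2\,y_2$, and so $\|y\|^2\le3(a^{2k}+y_2^2)$. The entries of $y$ are polynomials in $a,b,p,f$ with nonnegative coefficients, so $aG_{11}\ge a^{2k}/\|y\|^2$. Therefore
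$$1\le3(aG_{11}+Y_{22})=\tfrac32\tfrac d{dt}\big(k(b^2-p^2)-a^2\big).$$
Integrating, and using (A.4) and (A.14), gives
$$\|M\|_F^2\ge\frac{1-3\mu^2}{1+18k\mu}.\tag{A.15}$$
If Phase 1 lasts until convergence, we are done. Otherwise some entry vanishes, and $p^2\le bp\le af$ forces $p=0$ at that time.

**Phase 2: the rest of the flow.** By (A.14) and (A.15), $f>0$ at the end of Phase 1. Rescale so that $f=1$, and restart the clock. Initially $p=0$, $b\le\sqrt{6\mu}$ and $a=a_1\le3\mu$. From then on, $\|y\|\le a_1^k$.

For a small absolute constant $\kappa$, consider the region
$$|a|,\ |b|,\ k|p|\le\kappa,\qquad f\ge1/2 .$$
It suffices to show that the flow never leaves it, because the final error is then at least $1/8$ of the bound (A.15).

Let $M_\circ$ be $M$ with $p$ replaced by zero. In the region, $\|M_\circ^j\|\le2f^j$ and $M_\circ^je_2=f^j(e_2+O(\kappa))$. For $j\le k$, expanding the power gives
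$$\|M^j-M_\circ^j\|\le2f^j\big((1+2|p|/f)^j-1\big)=O(\kappa)f^j .$$
The recursion for $v^{(j)}$ gives $y=a^ke_1+pq$, where $q=\sum_{i<k}a^iM^{k-1-i}e_2$. The estimates above show that $q=f^{k-1}(e_2+O(\kappa))$, and that $\partial_aq$ and $\partial_pq$ are $O(kf^{k-1})$. Consequently $\|y\|\ge|p|f^{k-1}/2$, and
$$\tfrac ak\,\partial_ay+p\,\partial_py=y+O(\kappa)|p|f^{k-1}=y+O(\kappa)\|y\| .$$
Taking the inner product with $y/\|y\|^2$ gives $aG_{11}+kpG_{21}\ge1/2$. In other words,
$$\tfrac d{dt}(a^2+kp^2)\le-1 .$$

So, while the flow is in the region, we have $t\le a_1^2$ and $|a|\le a_1$. The lower bound on $\|y\|$ gives $k|p|\le k(2a_1)^k\le6\mu$. Then (A.13) gives $b^2=O(\mu)$, and $\|M\|_F^2\ge1-2a_1^2$ gives $f^2\ge1-O(\mu)$. For small $\mu$, the boundary of the region is never reached. ∎
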